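# Convergence of the Relaxed ADMM over Lossy Networks via an Energy Balance: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the theorem of Bastianello, Todescato, Carli and Schenato that the relaxed ADMM (R-ADMM) for convex consensus optimization converges almost surely despite random packet losses. The proof uses one subgradient inequality per node, the expansion of a square and the compactness of a sphere. It needs no dual problem, fixed point theory or martingale convergence. Like the original, it works under the standard saddle point hypothesis of the ADMM. A separate and longer argument shows that the theorem remains true without that hypothesis.

## I. Introduction

Many tasks in estimation, control and learning require a network of agents to solve

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x),\tag{1}$$

where agent $i$ knows only $f_i$. For this problem, Bastianello et al. [1] proposed a form of the Alternating Direction Method of Multipliers (ADMM) that tolerates lost packets. Their main result, [1, Proposition 3], is its almost sure convergence.

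The analysis in [1], extended in [2], identifies the algorithm with a randomized Peaceman–Rachford splitting of the dual problem. It then invokes a theorem on random coordinate fixed point iterations, of the kind developed in [3]–[5]. The shortest proof of such a theorem that we know is that of Iutzeler et al. [3, Theorem 2]. It applies supermartingale convergence to the distance from each fixed point, uses a countable dense set to control all these distances at once, and examines cluster points. The primal solution must then be recovered from the limit. Direct Lyapunov analyses of other randomized ADMM schemes appear in [6], [7], and they also pass through the convergence of primal and dual variables.

Less is known when there is no fixed point. Ryu, Liu and Yin [8, Section 4.3] leave open whether the deterministic primal iterates converge when the dual optimum is not attained. The convergence theorem of Bauschke and Moursi [9] assumes multipliers for a shifted problem. Paeng, Park and Ryu [10] determine the linear drift of randomized iterations.

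In this paper we observe that the auxiliary variables need not be shown to converge. Their expected loss of energy bounds a convex function of the primal variables that vanishes only at the solution, and this is enough. The one-step estimate has classical origins. Keeping the objective term in it follows Boyd et al. [11, Appendix A] and Davis and Yin [12], and the averaging over random updates is as in [3]. Our simplification is to conclude directly from that term. We then treat the case without multipliers, to which the argument of [1] does not apply.

Section II collects the background, and Section III describes the problem and the algorithm. Section IV states the results and Section V concludes. Appendix I contains the short proof, and Appendix II the case without multipliers.

## II. Background

All norms are Euclidean. A convex function with values in $\mathbb R\cup\{+\infty\}$ is *proper* if it is finite somewhere, and *closed* if it is lower semicontinuous. We write $g\in\partial f(x)$ if $f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y$. We will use the identity

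$$\|(1-\theta)r+\theta s\|^2=(1-\theta)\|r\|^2+\theta\|s\|^2-\theta(1-\theta)\|r-s\|^2.\tag{2}$$

The following textbook facts are not used in the short proof.

- Let $F$ be closed, proper and convex. The function $z\mapsto\min_x\{F(x)+\frac12\|x-z\|^2\}$ is convex with gradient $z-\operatorname{prox}_F(z)$, where $\operatorname{prox}_F(z)$ is the minimizer. The map $2\operatorname{prox}_F-I$ is nonexpansive [13, Chapters 4 and 12].
- A nonnegative supermartingale converges almost surely to a finite limit (Doob).
- If $\mathbb EX=0$ and $|X|\le\beta$, then $\mathbb Ee^X\le e^{\beta^2/2}$ (Hoeffding).

## III. Distributed Consensus Optimization

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. Each edge carries two directed *links*. The costs $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex. As in [1], $x^*$ is *the* optimal solution of (1), so it exists, has finite cost and is unique. Remark 3 covers multiple solutions.

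### B. The Robust R-ADMM

Node $i$ stores a vector $z_{ji}\in\mathbb R^n$ for each $j\in\mathcal N_i$. At time $k$ it computes

$$x_i(k)=\arg\min_x\Big\{f_i(x)-\sum_{j\in\mathcal N_i}\langle z_{ji}(k),x\rangle+\frac\rho2|\mathcal N_i|\,\|x\|^2\Big\}\tag{3}$$

and sends to each neighbor $j$ the packet

$$q_{ij}(k)=2\rho x_i(k)-z_{ji}(k).\tag{4}$$

Let $L_{ij}(k)=1$ if this packet is lost, and $L_{ij}(k)=0$ otherwise. Node $j$ sets

$$z_{ij}(k+1)=z_{ij}(k)+\alpha\big(1-L_{ij}(k)\big)\big(q_{ij}(k)-z_{ij}(k)\big).\tag{5}$$

This is Algorithm 3 of [1].

## IV. Convergence over Lossy Networks

**Assumption 1.** The variables $L_{ij}(k)$ are independent, with $\mathbb P[L_{ij}(k)=1]=p<1$. □

**Assumption 2.** The Lagrangian of the consensus problem has a saddle point. That is, there are multipliers $\mu_{ij}=-\mu_{ji}$ such that $g_i:=\sum_{j\in\mathcal N_i}\mu_{ji}\in\partial f_i(x^*)$ for every $i$. □

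The following is the main theorem of [1]. It is proved in Appendix I.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $0<\alpha<1$ and $\rho>0$. For every initial condition, with probability one,
$$\lim_{k\to\infty}x_i(k)=x^*\qquad\text{for all } i\in\mathcal V.\qquad\square$$

**Remark 1.** Assumption 2 is the usual ADMM hypothesis, recalled in [1, Section III-A]. The proof in [1] needs it, because the theorem it quotes requires a fixed point $z=q$. At such a point $2\rho x_i=z_{ij}+z_{ji}=2\rho x_j$, and by (3) the vectors $\mu_{ji}=z_{ji}-\rho x_i$ are multipliers. □

Assumption 2 is not repeated in the statement of [1, Proposition 3], and it can fail for extended-valued costs. A standard example has $f_1(x)=-\sqrt x$ on $x\ge0$ and $f_2$ the indicator of $x\le0$. The next result, proved in Appendix II, establishes the statement in this wider reading as well.

**Proposition 2.** Proposition 1 remains true without Assumption 2. □

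**Remark 2.** Our claim of simplicity concerns Appendix I, which replaces the whole of the known argument and is independent of Appendix II. The latter is longer, but we know of no earlier proof of Proposition 2, even for $p=0$. □

## V. Conclusions and Future Directions

The robustness of the R-ADMM follows from an energy balance. Measured from an equilibrium, each node sends out no more energy than it stores, and losses only multiply the expected dissipation by $1-p$. Convergence persists when there is no equilibrium. It would be interesting to shorten the proof in that case and to extend it to several minimizers.

## Appendix I: Proof of Proposition 1

*1) Centering.* Replace $x_i$ by $x_i-x^*$, $z_{ij}$ by $z_{ij}-\mu_{ij}-\rho x^*$, and $f_i$ by $f_i(x^*+\cdot)-f_i(x^*)-\langle g_i,\cdot\rangle$. The objective in (3) changes by a constant. Since $\mu_{ji}=-\mu_{ij}$, the packet $q_{ij}$ undergoes the same shift as $z_{ij}$. Hence (3)–(5) keep their form, and we may assume
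$$x^*=0,\qquad f_i\ge0=f_i(0).$$

*2) Balance at the nodes.* By (3), $\sum_{j\in\mathcal N_i}(z_{ji}-\rho x_i)\in\partial f_i(x_i)$. Since $f_i(0)=0$,
$$4\rho f_i(x_i)\le4\rho\sum_{j\in\mathcal N_i}\langle z_{ji}-\rho x_i,x_i\rangle=\sum_{j\in\mathcal N_i}\big(\|z_{ji}\|^2-\|q_{ij}\|^2\big).$$
Summing over the nodes gives
$$\|z\|^2-\|q\|^2\ge4\rho\sum_if_i(x_i).\tag{6}$$

*3) Balance on the links.* Write $\mathbb E_k$ for expectation given the losses before time $k$, and omit the argument $k$. Applying (2) to (5) on each link,
$$\|z\|^2-\mathbb E_k\|z(k+1)\|^2=\alpha(1-p)\big[\|z\|^2-\|q\|^2+(1-\alpha)\|q-z\|^2\big].\tag{7}$$
By (4), the two entries of $q-z$ on the edge $\{i,j\}$ differ by $2\rho(x_i-x_j)$. Their squared norms therefore add up to at least $2\rho^2\|x_i-x_j\|^2$. With (6), this shows that the bracket in (7) is at least $4\rho\,\Phi(x)$, where
$$\Phi(x)=\sum_if_i(x_i)+\frac{(1-\alpha)\rho}2\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2\ \ge0.$$
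Taking expectations and summing over $k$,
$$\mathbb E\sum_{k\ge0}\Phi(x(k))\le\frac{\|z(0)\|^2}{4\rho\alpha(1-p)}.$$
So the series is almost surely finite, and $\Phi(x(k))\to0$ almost surely.

*4) Conclusion.* The function $\Phi$ is closed and convex. It vanishes only at $0$, because the graph is connected and the solution is unique. For any $\eta>0$, it thus has a positive lower bound on the compact sphere $\|x\|=\eta$. By convexity and $\Phi(0)=0$, the same bound holds for $\|x\|\ge\eta$. Hence $\Phi(x(k))\to0$ forces $x(k)\to0$. ∎

**Remark 3.** If (1) has several solutions and Assumption 2 holds at one of them, the nodes converge almost surely to a common solution, which may be random. For this variant we borrow the supermartingale step of [3].

After centering, every solution $y$ minimizes every $f_i$. Recentering at $y$ shows that $\sum_{ij}\|z_{ij}(k)-\rho y\|^2$ is a nonnegative supermartingale. Apply this to $0$ and to finitely many solutions that generate the linear span $Y$ of all solutions. Almost surely, $z(k)$ is bounded and the projection of $\sum_{ij}z_{ij}(k)$ on $Y$ converges.

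Summing (7) also gives $q-z\to0$ almost surely, so $z_{ij}+z_{ji}-2\rho x_i\to0$ and $x_i-x_j\to0$. Thus $x_i(k)$ is bounded and its projection on $Y$ converges. Its cluster points are solutions because $\Phi\to0$. They therefore lie in $Y$ and coincide. □

**Remark 4.** For link-dependent loss probabilities $p_{ij}<1$, use the energy $\sum_{ij}\|z_{ij}\|^2/(1-p_{ij})$ on the left of (7). The factor $1-p$ disappears and the rest of the proof is unchanged. □

## Appendix II: Proof of Proposition 2

Without multipliers there is no equilibrium at which to center. Instead we compare the algorithm with its mean iteration over long time windows. From Part B on, $i$ and $j$ denote times. We write $z_k=z(k)$, and $\lesssim$ hides a constant factor.

### A. The Mean Iteration

Apply the shift of Appendix I with $\mu=0$, and divide $f_i$ and $z$ by $\rho$. Then $x^*=0$, $f_i(0)=0$ and $\rho=1$. The $f_i$ may take negative values, but (6) still holds.

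Regard $x$ as the link vector whose $(j,i)$ entry is $x_i$. Let $F(x)=\sum_if_i(x_i)$ for vectors of this form, and $F=+\infty$ otherwise. Let $P$ swap opposite links. Then (3) and (4) read $x(z)=\operatorname{prox}_F(z)$ and $q=P(2x(z)-z)$.

Split each link vector orthogonally as $z=u+\lambda$, with $u=u(z)$ symmetric ($Pu=u$) and $\lambda$ antisymmetric ($P\lambda=-\lambda$). Define
$$Gz=\tfrac12(z-q)=u-Px(z),\qquad h=2\alpha(1-p),\qquad S=I-hG.$$
Let $a$ and $b$ be the symmetric and antisymmetric parts of $Gz$. Then $u-x(z)=a-b$, and in particular $\|u-x(z)\|=\|Gz\|$.

The map $z\mapsto q$ is nonexpansive, so (2) and (6) give
$$\|Sz-Sz'\|^2\le\|z-z'\|^2-h(2-h)\|Gz-Gz'\|^2,\tag{8}$$
$$\|Sz\|^2\le\|z\|^2-2hF(x(z)),\qquad F(x(z))\le\|z\|\,\|Gz\|.\tag{9}$$
An *orbit* is a sequence $w_j=S^jw_0=u_j+\lambda_j$. By (8), $\|w_{j+m}-w_j\|$ and $\|Gw_j\|$ are nonincreasing in $j$.

*Growth.* For each $\eta>0$ there is $c_\eta>0$ such that, for each $\varepsilon>0$ and some $K=K(\eta,\varepsilon)$,
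$$F(x(z))\ge c_\eta(\|u\|-\eta)_+-\varepsilon-K\|Gz\|\qquad\text{for all }z.\tag{10}$$
Indeed, the closed convex functions $F_K(x)=F(x)+K\|x-Px\|$ vanish at $0$. By connectedness and uniqueness, at every other point they increase with $K$ to a positive, possibly infinite, limit. By compactness, some $F_K$ is at least $c_\eta\eta>0$ on the sphere $\|x\|=\eta$. By convexity it is at least $c_\eta\|x\|$ outside. By compactness again, a larger $K$ gives $F_K\ge-\varepsilon$ inside. Since $\|x(z)-u\|=\|Gz\|$ and $Pu=u$, enlarging $K$ yields (10).

*Averages.* Summing (9) and (10) along an orbit gives
$$\frac1m\sum_{j<m}\|u_j\|\le\eta+\frac1{c_\eta}\Big[\varepsilon+K\|Gw_0\|+\frac{\|w_0\|^2-\|w_m\|^2}{2hm}\Big].$$
Consider a sequence of orbits, lengths $m$ and numbers $U\ge1$. Passing to the limit along it, then letting $\varepsilon\to0$ and finally $\eta\to0$, we obtain
$$Gw_0\to0\ \text{ and }\ \|w_0\|^2-\|w_m\|^2\le o(mU)\quad\Longrightarrow\quad\frac1m\sum_{j<m}\|u_j\|=o(U).\tag{11}$$

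*The proximal Lagrangian.* Let
$$H(z)=\min_x\Big\{F(x)+\tfrac12\|x-z\|^2\Big\}-\tfrac12\|\lambda\|^2=F(x(z))-\langle\lambda,b\rangle+\tfrac12\|Gz\|^2.\tag{12}$$
This function has gradient $a-b$ and is convex in $u$. It is concave in $\lambda$, being a minimum of affine functions of $\lambda$. Passing through the point $u'+\lambda$, we get
$$H(z')-H(z)\ge\langle a,u'-u\rangle-\langle b',\lambda'-\lambda\rangle.\tag{13}$$
In particular, $|H(z')-H(z)|\le(\|Gz\|+\|Gz'\|)\,\|z'-z\|$.

### B. Deterministic Estimates

**Lemma 1.** Consider an orbit and integers $1\le m\le T$. Let $\Omega=\max_{0\le i,j\le2T}|H(w_i)-H(w_j)|$. With constants depending only on $h$,
$$\max_{l\le m}\|w_{T+l}-w_T\|^2\lesssim\frac1T\sum_{j<2T}\|u_j\|^2+\frac mT\|u_0\|^2+\frac{m^2}T\Omega+m\|Gw_0\|^2,\tag{14}$$
$$m^2\|Gw_{m^2}\|^2\lesssim\max_{l\le m}\|w_l-w_0\|^2.\tag{15}$$

*Proof.* The right side of (14) increases with $m$, so it suffices to treat $l=m$. Since $u_{i+1}=u_i-ha_i$ and $\lambda_{j+1}=\lambda_j-hb_j$, inequality (13) gives
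$$\begin{aligned}2h\big(H(w_j)-H(w_i)\big)\ge{}&\|u_j-u_{i+1}\|^2-\|u_j-u_i\|^2\\&+\|\lambda_{j+1}-\lambda_i\|^2-\|\lambda_j-\lambda_i\|^2-2h^2\|Gw_0\|^2.\end{aligned}$$
Sum over $0\le i<T$ and $i\le j<i+m$. The $u$ terms telescope in $i$, and the $\lambda$ terms in $j$. For each fixed $l=j-i$, the differences of $H$ add up to at most $l\Omega$. Thus
$$\sum_{i<T}\|\lambda_{i+m}-\lambda_i\|^2\le\sum_{j<T+m-1}\|u_j-u_{(j-m+1)_+}\|^2+hm^2\Omega+2h^2mT\|Gw_0\|^2.$$
Add $\sum_{i<T}\|u_{i+m}-u_i\|^2$ to both sides. The left side is then at least $T\|w_{T+m}-w_T\|^2$. The $u$ terms on the right total at most $8\sum_{j<2T}\|u_j\|^2+2m\|u_0\|^2$. This proves (14).

For (15), let $D=\max_{l\le m}\|w_l-w_0\|$ and $\bar G_j=\frac1m\sum_{l<m}Gw_{j+l}$. By (8), $\sum_j\|Gw_{j+l}-Gw_j\|^2\lesssim D^2$ for each $l\le m$, so $\sum_j\|\bar G_j-Gw_j\|^2\lesssim D^2$. Also $\|\bar G_j\|=\|w_{j+m}-w_j\|/(hm)\le D/(hm)$. Hence $\sum_{j<m^2}\|Gw_j\|^2\lesssim D^2$, and monotonicity gives (15). ∎

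**Lemma 2.** The orbit $y_k=S^kz_0$ satisfies $\|y_k\|=o(\sqrt k)$ and $\|Gy_k\|=O(1/\sqrt k)$.

*Proof.* By (9) and (10), $\|y_{k+1}\|^2\le\|y_k\|^2+2h(\varepsilon+K\|Gy_k\|)$. This first gives $\|y_k\|^2=O(k)$, whence $Gy_k\to0$ by (15). Since $\varepsilon$ is arbitrary, it then gives $\|y_k\|^2=o(k)$.

Let $t=m^2$ run through the powers of $4$, and put $\omega_t=\sqrt t\,\|Gy_t\|$. For $t\le k\le3t$ we have $\|y_k\|\|Gy_k\|\le o(1)\,\omega_t$. So (9), (10) and (12) yield
$$\|u(y_k)\|+|H(y_k)|\lesssim1+o(1)\,\omega_t.$$
Apply (14) with $T=t$ to the orbit of $y_t$, and then (15) to the orbit of $y_{2t}$. The result is
$$\omega_{4t}^2\le4t\|Gy_{3t}\|^2\lesssim1+o(1)\,\omega_t^2.$$
Hence $\omega_t$ is bounded. Monotonicity of $\|Gy_k\|$ extends the bound to all times. ∎

### C. The Effect of the Losses

The first step below is the comparison with the mean iteration from [10, Lemma 4.2 and Proposition 4.9]. The second adapts Gehring's method for gaining integrability [14].

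**Lemma 3.** Let $T=\lfloor k^{3/4}\rfloor$. Almost surely, as $k\to\infty$, we have $\|z_k-y_k\|=O(k^{1/16})$, $Gz_k\to0$, and
$$\max_{0\le j\le3T}\|z_{k-3T+j}-S^jz_{k-3T}\|\to0.\tag{16}$$

*Proof.* Put $v_k=\|Gz_k\|$. Each $z_k$ takes finitely many values, so all moments below are finite.

*1) Comparison.* By (5), $z_{k+1}=Sz_k+\xi_k$, where $\xi_k=2\alpha(L(k)-p)Gz_k$ link by link. Thus
$$\|\xi_k\|\le2v_k,\qquad\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|^2=h(2\alpha-h)v_k^2.$$
Since $h(2\alpha-h)<h(2-h)$, inequality (8) and Young's inequality give constants $c,C>0$ such that
$$\mathbb E_k\|z_{k+1}-Sw\|^2\le\|z_k-w\|^2-cv_k^2+C\|Gw\|^2\tag{17}$$
for every $w$ determined by the past. Take $w=y_k$ and use Lemma 2. Then $\mathbb E\sum_{j\le k}v_j^2=O(\log k)$. Moreover,
$$k^{-1/8}\|z_k-y_k\|^2+C\sum_{j\ge k}j^{-1/8}\|Gy_j\|^2$$
is a nonnegative supermartingale, which proves the first claim.

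*2) A higher moment.* Let $t$ be a power of $2$ and $\ell_0=t^{-2/5}$. Let $\tau$ be the first $k\ge t$ with $v_k\le\ell_0$, and let $J=\{k:\tau\le k<8t\}$. Markov's inequality gives $\mathbb P[\tau>2t]=O(t^{-1/5}\log t)$.

Fix $\ell\ge\ell_0$. For $k\ge\tau$, set $r_k=z_k$ if $v_k\le\ell$, and $r_k=Sr_{k-1}$ otherwise. Then $\|Gr_k\|\le\ell$. Let $\chi_k$ be the indicator of the event $\{k\in J,\ v_k>\ell\}$, and let $d_k=\chi_k\|z_k-r_k\|^2$. We have
$$d_{k+1}\le\chi_k\|z_{k+1}-Sr_k\|^2+4\ell^2\chi_{k+1},$$
because $d_{k+1}=\|\xi_k\|^2\le4\ell^2$ when $\chi_k=0$ and $\chi_{k+1}=1$. Apply (17), take expectations and sum over $k$. With $\delta=c/(C+4)$, this gives
$$\delta\,\mathbb E\sum_{k\in J}v_k^2\,\mathbf 1_{v_k>\ell}\le\ell^2\,\mathbb E\sum_{k\in J}\mathbf 1_{v_k>\ell}.$$
Multiply by $\ell^{\delta-1}$ and integrate over $\ell\ge\ell_0$ to get
$$\mathbb E\sum_{k\in J}v_k^2(v_k^\delta-\ell_0^\delta)\le\frac1{2+\delta}\,\mathbb E\sum_{k\in J}v_k^{2+\delta}.$$
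Therefore $\mathbb E\sum_{k\in J}v_k^{2+\delta}=O(t^{-0.4\delta}\log t)$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\sum_{2t\le k<8t}v_k^{2+\delta}\le t^{-0.39\delta}$ for all large $t$. For large $k\in[4t,8t)$, the window $[k-3T,k]$ lies in $[2t,8t)$. Hölder's inequality bounds the sum of $v_i^2$ on this window by $O(k^{(0.75-0.78)\delta/(2+\delta)})$. So there is a constant $\sigma>0$ such that, almost surely,
$$\sum_{i=k-3T}^kv_i^2\le k^{-\sigma}\qquad\text{for all large }k.\tag{18}$$
In particular $v_k\to0$.

*3) Tracking.* Fix a large $k$ and $\eta\in(0,1)$. For $k-3T\le i\le k$, let $e_i=z_i-S^{i-k+3T}z_{k-3T}$. By (8), $e_{i+1}=e_i'+\xi_i$, where $e_i'$ is determined by the past and $\|e_i'\|\le\|e_i\|$. Hence
$$\|e_{i+1}\|^2\le\|e_i\|^2+2\langle e_i',\xi_i\rangle+4v_i^2.$$
Let $M$ and $Q$ be the sums of $2\langle e_i',\xi_i\rangle$ and of $v_i^2$ over those $i\in[k-3T,k)$ that precede the first time with $\|e_i\|>\eta$. The terms of $M$ have conditional mean zero and modulus at most $4v_i$. Hoeffding's bound, applied successively, gives $\mathbb E\exp(\theta M-8\theta^2Q)\le1$ for every $\theta$.

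If $\max_i\|e_i\|>\eta$, then $M\ge\eta^2-4Q$. Choosing $\theta=k^{\sigma/2}$ yields
$$\mathbb P\big[\max_i\|e_i\|>\eta,\ Q\le k^{-\sigma}\big]\le\exp(12-\eta^2k^{\sigma/2}).$$
This is summable in $k$. The Borel–Cantelli lemma and (18), applied for rational $\eta$, give (16). ∎

### D. Convergence of the Primal Variables

Fix an outcome for which Lemma 3 holds, and let $k\to\infty$. For $-T\le j\le3T$, put
$$w_j=S^{T+j}z_{k-3T},\qquad\hat y_j=y_{k-2T+j}.$$
By (8), $\|w_j-\hat y_j\|\lesssim k^{1/16}$ and $\sum_{j=-T}^{-1}\|Gw_j-G\hat y_j\|^2\lesssim k^{1/8}$. Lemma 2 and monotonicity then give $T\|Gw_0\|^2\lesssim k^{1/8}$, that is, $\|Gw_0\|\lesssim k^{-5/16}$.

The points $\hat y_j$ lie within $O(k^{1/4})$ of each other and satisfy $\|G\hat y_j\|\lesssim k^{-1/2}$. Comparing $w_j$ with $\hat y_j$, and using (13) for the last estimate, we find
$$R:=1+\max_{0\le j\le3T}\|w_j\|=o(\sqrt k),\qquad\|w_{2T}-w_0\|\lesssim k^{1/4},\qquad\Omega\lesssim k^{-1/4}.$$
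Thus $\|w_0\|^2-\|w_{2T}\|^2=o(T)$, and (11) gives $\frac1T\sum_{j=0}^{2T-1}\|u_j\|\to0$.

Let $U_k=1+\max_{i\le k}\|u(z_i)\|$. By (16), $\|u_j\|\le U_k$ for $0\le j\le2T$ and large $k$. Choose $m=\lceil R^{1/2}k^{1/4}\rceil$, so that $R=o(m)$ and $m=o(\sqrt k)$. Put $D=\max_{l\le m}\|w_{2T+l}-w_{2T}\|$. Monotonicity and (14) yield
$$D^2\lesssim o(U_k)+\frac mTU_k^2+\frac{m^2}k+mk^{-5/8}=o(U_k^2).$$
Consequently $\|w_{2T}\|^2-\|w_{2T+m}\|^2\le2RD=o(mU_k)$. Applying (11) to the orbit of $w_{2T}$ gives
$$\|u_{2T}\|\le D+\frac1m\sum_{l<m}\|u_{2T+l}\|=o(U_k).$$

By (16), $z_k-w_{2T}\to0$, so $\|u(z_k)\|=o(U_k)$. For some $k_0$ and all $k\ge k_0$, this implies $U_k\le\max\{U_{k_0},\,1+U_k/2\}$. Hence $U_k$ is bounded and $u(z_k)\to0$. Finally, $\|x(z_k)-u(z_k)\|=\|Gz_k\|\to0$, so $x(k)\to0$. ∎
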